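# The Price of Unknown Variance in High-Confidence Simulation Optimization with Normal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Du and Hong proved that the worst-case expected error of simulation optimization with budget $n$ is at least of order $\max\{\sigma/\sqrt n,e^{-Cn}\}$ when the objective lies between two power envelopes of the same order. We study how far this bound can be strengthened for algorithms that do not know $\sigma$. The dimension and the envelopes are fixed and known, and the noise is normal, with a solution-dependent variance of at most $\sigma^2$.

In expectation only the constants can be improved, because one algorithm attains the bound for all $\sigma$. At high confidence a new term appears. Reaching error $\max\{\sigma,\varepsilon\}$ with probability $1-\eta$ for all $\sigma$ takes a budget of order $\log(1/\varepsilon)+\log(1/\eta)\log\log(1/\varepsilon)$, and the iterated logarithm is absent when $\sigma$ is known. With exponentially small failure probability, an error of order $\sigma\sqrt{\log(1/\sigma)}$ can be guaranteed for all small $\sigma$, but no smaller order can. This loss disappears for smooth strongly convex objectives with a stationary minimizer.

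## 1 Introduction

In continuous simulation optimization (CSO), an algorithm spends a budget of $n$ noisy evaluations and then recommends a solution. For an objective between two power envelopes of the same order, the error decreases exponentially without noise (Munos, 2014) and polynomially with noise. Du and Hong (2025, 2026) combined the two cases in the lower bound $\max\{\sigma/\sqrt n,e^{-Cn}\}$ on the expected error. Their purpose was to assess variance-adaptive methods, in particular that of Bartlett et al. (2019), which needs neither the noise range nor the smoothness and whose guarantees contain logarithmic factors.

That lower bound holds even if the algorithm is told $\sigma$, so it cannot detect a cost of adaptation. It also concerns the mean error, whereas simulation procedures are often judged by the probability of a bad selection and its exponential rate of decay (Glynn and Juneja, 2004). If $\sigma$ is known, then for $2\le L\le cn$ one can guarantee

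$$\text{error}\le\max\{C\sigma\sqrt{L/n},\,e^{-cn}\}\quad\text{with probability at least }1-e^{-L}. \tag{1}$$

Can this be done without knowing $\sigma$? For normal noise one might expect so, since a few replications estimate a variance well. On a fixed finite set of solutions, equal allocation already gives (1).

We show that in continuous space the answer changes when $L$ is of order $n/\log n$, if the variance may depend arbitrarily on the solution. For $L\le cn/\log n$, (1) is attainable. For $L\ge Cn/\log n$, the multiplier of $\sigma$ must be a positive power of $n$, and it reaches order $\sqrt n$ when $L$ is proportional to $n$. These statements follow from lower and upper bounds on the budget needed for an arbitrary curve of error against noise level.

Earlier work has identified other costs of unknown noise. The lower bounds of Carmon and Hinder (2024), Attia and Koren (2024) and Dorn et al. (2026) hide rare large outcomes in the noise, which a normal model does not allow. Closest to our argument is the theory of finitely many normal populations with unknown variances. There, a mean difference $\Delta$ carries information $\frac12\log(1+\Delta^2/\sigma^2)$ per observation (Burnetas and Katehakis, 1996; Jourdan et al., 2023). We use this quantity too. The new point is that CSO must pay its reciprocal separately at every spatial scale, and these payments form a harmonic series.

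Our algorithm chooses sample sizes from sample variances, following Stein (1945) and Chow and Robbins (1965); see Kunsch et al. (2019) for finite-sample results. For convex objectives in one dimension and a known noise bound, Carpentier et al. (2026) recently removed the logarithmic factors from the expected error.

## 2 Problem Formulation

We minimize a measurable function $y$ over $\mathcal X=[-1/2,1/2]^d$. Write $\|\cdot\|$ for the maximum norm and $B(z,r)=\{x\in\mathcal X:\|x-z\|\le r\}$. The first assumption is that of Du and Hong (2025), with distinct envelopes.

**Assumption 1.** *For known constants $\alpha>0$ and $0<\tilde M<M$, and an unknown $x^*\in\mathcal X$,*
$$\tilde M\|x-x^*\|^\alpha\le y(x)-y(x^*)\le M\|x-x^*\|^\alpha\qquad\text{for all }x\in\mathcal X.$$

**Assumption 2.** *An observation at $x$ is $y(x)+\tau(x)Z$, where $Z$ is a fresh standard normal variable and $\tau\ge0$ is an unknown bounded measurable function. For a known $\Lambda\in[1,\infty]$, we have $\tau(x)\le\Lambda\tau(x')$ for all $x,x'$. The value $\Lambda=\infty$ imposes no restriction.*

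The noise level of a problem is $\sigma=\sup_x\tau(x)$. The case $\Lambda=1$ is that of a common unknown variance.

**Assumption 3.** *The algorithm takes at most $n\ge1$ observations. Each sampled solution, and the output $\hat x$, is a measurable function of the preceding observations and an independent random seed.*

Requiring $\hat x$ to be a sampled solution would cost one more observation. The optimization error is $\mathcal E=y(\hat x)-y(x^*)$, which never exceeds $M$.

We describe a desired error curve by listing the noise level to be tolerated at each accuracy. Fix $b>0$ and put $\Delta_h=b2^{-h}$. A *specification* consists of numbers $s_1\ge\dots\ge s_H>0$ and $L\ge2$. An algorithm *meets* it if, for every $k\le H$,

$$\mathbb P(\mathcal E>\Delta_k)\le e^{-L}\qquad\text{on every problem with }\sigma\le s_k .$$

The positive constants $c,C$ may change from line to line. They, and the constants implicit in $\asymp$, depend only on $d,\alpha,M,\tilde M,b$. We write $\log_+x=\max\{0,\log x\}$.

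## 3 Main Results

For a specification, define

$$I_{hk}=\frac{\Delta_h^2}{\min\{s_h,\Lambda s_k\}^2}+\log\Big(1+\frac{\Delta_h^2}{s_k^2}\Big),\qquad \Gamma=\max_{k\le H}\sum_{h=1}^k\frac1{I_{hk}} .$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $b\le b_0:=\tilde M6^{-\alpha}$, every algorithm that meets the specification has $n\ge c(H+L\Gamma)$.*

*(b) For any $b>0$, if $n\ge C(H+L+L\Gamma)$, some algorithm meets the specification. It satisfies the stronger bound*
$$\mathbb P(\mathcal E>\Delta_h)\le4^{h-k}e^{-L}\qquad\text{whenever }h\le k\le H\text{ and }\sigma\le s_k. \tag{2}$$

The two budgets have the same order whenever $\Gamma$ is bounded below or $L=O(H)$. The only case left open is that of failure probabilities smaller than $e^{-O(n)}$.

A known noise level corresponds to $s_h\equiv\sigma$. Then $\Gamma\asymp\sigma^2/\Delta_H^2$, which recovers the two terms of Du and Hong and gives (1). When the error is required to shrink with the noise level, a third term appears.

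**Corollary 1.** *Let $\varepsilon>0$ be sufficiently small, $L\ge2$, $K=\min\{\log(1/\varepsilon),\log\Lambda\}$ and $0<A\le\sqrt{1+K}$. The least budget with which one algorithm achieves*
$$\mathbb P(\mathcal E>\max\{A\sigma,\varepsilon\})\le e^{-L}\quad\text{on all problems} \tag{3}$$
*is of order*
$$\log\frac1\varepsilon+\frac L{A^2}+L\log\Big(1+\frac K{A^2}\Big). \tag{4}$$
*The lower bound holds for every $A>0$.*

For $A=1$ and $\Lambda=\infty$, the third term has order $L\log\log(1/\varepsilon)$. It vanishes for a common variance. The next result shows its effect at a fixed budget.

**Corollary 2.** *Let $\Lambda=\infty$. There is a constant $c_*>0$ such that the following hold for all large $n$.*

*(a) One algorithm has $\mathbb E[\mathcal E]\le C\max\{\sigma/\sqrt n,e^{-c_*n}\}$ on all problems.*

*(b) For $2\le L\le c_*n$, let $A^*$ be the infimum of those $A$ for which (3) is achievable with budget $n$ and $\varepsilon=e^{-c_*n}$. Then*
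$$\sqrt{c_*n}\,e^{-Cn/L}\le A^*\le\sqrt{c_*n}.$$
*If $L\le c_*n/\log n$, then $A^*\asymp\sqrt{L/n}$.*

By part (a), the expected-error bound of Du and Hong can be improved only in its constants under normal noise, even for algorithms that do not know $\sigma$. By part (b), its high-confidence counterpart (1) can fail by a factor of order $\sqrt n$. At $L=\lambda n/\log n$ we already have $A^*\ge c\,n^{1/2-C/\lambda}$.

The worst case in part (b) involves noise levels that decrease with $n$. There is also a loss when $\sigma$ is held fixed as $n$ grows.

**Corollary 3.** *Let $\Lambda=\infty$.*

*(a) For large $n$, one algorithm guarantees on every problem, with probability at least $1-e^{-cn}$, that*
$$\mathcal E\le\max\big\{C\sigma\sqrt{\log(e+1/\sigma)},\ e^{-cn}\big\}.$$

*(b) Consider one algorithm for each budget $n$, a function $g$ and a number $\gamma>0$. Suppose that for every small $s>0$ and all $n\ge n_0(s)$, we have $\mathbb P(\mathcal E>g(s))\le e^{-\gamma n}$ on every problem with $\sigma\le s$. Then*
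$$\limsup_{s\downarrow0}\frac{g(s)}{s\sqrt{\log(1/s)}}>0.$$

Du and Hong introduce Assumption 1 as a mild generalization of strong convexity. For high-confidence adaptation, the two classes behave differently.

**Theorem 2.** *Suppose that $y$ is twice continuously differentiable, $\nabla y(x^*)=0$, and $\mu I\preceq\nabla^2y\preceq\nu I$ for known $0<\mu\le\nu$. Let Assumption 2 hold with $\Lambda=\infty$. For some $c=c(d,\mu,\nu)>0$ and all large $n$, one algorithm has*
$$\mathbb P(\mathcal E>\max\{\sigma,e^{-cn}\})\le e^{-cn}\quad\text{on all such problems}.$$

The reason for the difference also explains the lower bound. Under convexity, a candidate solution can be verified locally. Under Assumption 1, a better solution may lie in any of the annuli around the candidate. An annulus $j$ scales above the noise level looks nearly deterministic, but it could have a much larger variance and have produced tightly clustered observations by chance. Excluding this with confidence $1-e^{-L}$ takes order $L/j$ observations in that annulus, and observations elsewhere do not help.

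In summary, under normal noise with known envelopes, an unknown variance function costs only constants in expectation. At high confidence it adds a harmonic sum over scales to the budget.

## 4 Proofs

### 4.1 The lower bound

Put $M_0=(M+\tilde M)/2$ and $y_0(x)=M_0\|x\|^\alpha$. Let $e_i$ be the $i$th coordinate vector.

**Lemma 1.** *For $b\le b_0$, there are a constant $C_0\ge1$, sets $D_h\subseteq\mathcal X$ and objectives $y_h$, $h\ge1$, satisfying Assumption 1, such that:*

1. *$|y_h-y_0|\le C_0\Delta_h\mathbf 1_{D_h}$;*
2. *every point belongs to at most $C_0$ of the sets $D_h$;*
3. *no point has error at most $\Delta_h$ for both $y_0$ and $y_h$.*

*Proof.* Let $t_h=3(\Delta_h/\tilde M)^{1/\alpha}\le1/2$ and $u_h=t_he_1$. For a large constant $R$, let $D_h=\{x:t_h/R\le\|x\|\le Rt_h\}$. Define $y_h(x)=M_0(\|x-u_h\|^\alpha-t_h^\alpha)$ on $D_h$, and $y_h=y_0$ elsewhere.

On $D_h$ we have $y_h(x)-y_h(u_h)=M_0\|x-u_h\|^\alpha$. Off $D_h$, put $w=\max\{\|x\|,t_h\}$. Then
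$$M_0w^\alpha\le y_h(x)-y_h(u_h)\le M_0(1+R^{-\alpha})w^\alpha,\qquad \big|\|x-u_h\|-w\big|\le w/R .$$
Since $\tilde M<M_0<M$, Assumption 1 holds with minimizer $u_h$ once $R$ is large.

Property 1 holds because $y_0$ and $y_h$ are both $O(t_h^\alpha)$ on $D_h$. Property 2 holds because $t_h$ is a geometric sequence. Finally, error at most $\Delta_h$ implies distance at most $t_h/3$ from the minimizer, and the two minimizers are $t_h$ apart. ∎

**Proof of Theorem 1(a).** *The term $L\Gamma$.* Fix $k$. Problem $0$ has objective $y_0$ and $\tau\equiv s_k$. For $1\le h\le k$, problem $h$ has objective $y_h$. Its standard deviation is $s_k$ off $D_h$, and on $D_h$ it is
$$\tau_h=\min\Big\{s_h,\ \Lambda s_k,\ \sqrt{s_k^2+C_0^2\Delta_h^2}\Big\}\ge s_k .$$
This problem satisfies Assumption 2 and has $\sigma\le s_h$.

The observation laws in problems $0$ and $h$ agree off $D_h$. At $x\in D_h$, the Kullback–Leibler divergence of the first relative to the second is
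$$\log\frac{\tau_h}{s_k}+\frac{s_k^2+(y_h(x)-y_0(x))^2-\tau_h^2}{2\tau_h^2}\le\frac{C_0^2}2I_{hk}.$$
To see this, note that the logarithm is at most $\frac12C_0^2\log(1+\Delta_h^2/s_k^2)$. The fraction is nonpositive if $\tau_h$ equals the square root, and otherwise it is at most $C_0^2\Delta_h^2/(2\min\{s_h,\Lambda s_k\}^2)$.

Let $\eta=e^{-L}$. The event $\{y_0(\hat x)\le\Delta_k\}$ has probability at least $1-\eta$ in problem $0$. By property 3 it has probability at most $\eta$ in problem $h$. Let $N_h$ count the observations in $D_h$. The chain rule and data processing for relative entropy, used as in Kaufmann et al. (2016), give
$$\frac{C_0^2}2I_{hk}\,\mathbb E_0[N_h]\ge(1-2\eta)\log\frac{1-\eta}\eta\ge\frac L2 .$$
Since $\sum_hN_h\le C_0n$, summing over $h$ and maximizing over $k$ yields $n\ge L\Gamma/C_0^3$.

*The term $H$.* This is the noiseless bound of Du and Hong, stated in probability. We give a proof that covers every ratio $M/\tilde M>1$.

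Take independent uniform signs $\omega_i$ and a small $\theta\le1/4$. Let $a_j=\sum_{i=1}^j\omega_i\theta^ie_1$ and $x^*=\lim_j a_j$. For $x\ne x^*$, let $j(x)$ be the first $j\ge1$ with $\|x-a_j\|>\theta^j/2$. Set $y(x)=M_0\|x-a_{j(x)}\|^\alpha$, $y(x^*)=0$ and $\tau\equiv0$. We have $\|x^*-a_{j(x)}\|\le4\theta\|x-a_{j(x)}\|$, so Assumption 1 holds for small $\theta$.

At each sampled point $x$, and at the output, reveal $\omega_1,\dots,\omega_{j(x)}$. These signs determine $y(x)$, and the unrevealed signs remain independent and uniform. Given the earlier signs, the two possible values of $a_j$ are $2\theta^j$ apart. Each newly revealed sign is therefore the last one needed with probability at least $1/2$.

It follows that $\mathbb E[j(\hat x)]\le2(n+1)\le4n$. With probability at least $1/2$, we have $j(\hat x)\le8n$ and hence $\mathcal E\ge M_0(\theta^{8n}/2)^\alpha$. Since $\eta<1/2$, this last number is at most $\Delta_H$, which gives $H\le Cn$. ∎

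**Remark 1.** Discontinuity is not the cause of the term $L\Gamma$. For $d=1$ and $\alpha=2$, one may use $y_h(x)=M_0(x^2-2t_hx\chi(x/t_h))$. Here $\chi$ is smooth, takes values in $[0,1]$, equals one on $\{1/R\le|v|\le R\}$, and vanishes outside $\{1/(2R)\le|v|\le2R\}$. At each point this is a convex combination of the two formulas in Lemma 1, so the lemma holds with wider annuli. These objectives are smooth and have uniformly bounded second derivatives.

**Remark 2.** The obstruction extends to other noise shapes. Suppose $Z$ has mean zero, finite variance and a bounded density $p(v)\ge ce^{-Cv^2}$, as for logistic or Laplace noise. Take $\Lambda=\infty$ and $\tau_h=s_h=\Delta_h/A$. With $\delta=y_h(x)-y_0(x)$, the divergence is
$$\log(s_h/s_k)+\mathbb E\log p(Z)-\mathbb E\log p\big((s_kZ-\delta)/s_h\big)\le C(1+A^2+k-h).$$
The same proof gives $n\ge cL\log(1+H/(1+A^2))$, with constants that also depend on $p$.

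### 4.2 The upper bound

Define
$$C_1=1+\frac1{1-2^{-1/\alpha}},\qquad r_0=1,\qquad r_h=\frac{(\Delta_h/M)^{1/\alpha}}{C_1},\qquad \delta_h=\frac{\tilde Mr_h^\alpha}4\quad(h\ge1).$$
Then $\delta_h=\beta\Delta_h$ for a constant $\beta<1$. Each box $B(z,r_{h-1})$ contains a net of radius $(\tilde M/(2M))^{1/\alpha}r_h$ with at most $J$ points, where $J$ is a constant. Put
$$W=\max_h s_h^2/\delta_h^2,\qquad L'=L+\log(22J),\qquad \ell_m=L'+\log_+(W/m).$$
Since $I_{kk}\le2\Delta_k^2/s_k^2$, we have $W\le2\Gamma/\beta^2$.

For a batch of $m$ observations at one point, let $\bar Y$ be its mean and $S^2=m^{-1}\sum_i(Y_i-\bar Y)^2$. A positive number divided by zero is read as $+\infty$.

**Algorithm.**

1. Let $z_0=0$. If $\Lambda<\infty$, take a pilot batch of size $\lfloor n/2\rfloor$ at $z_0$ and set $\bar s_h=\min\{s_h,2\Lambda S\}$. Otherwise set $\bar s_h=s_h$.
2. At level $h=1,\dots,H$, estimate $y$ at each point of the net of $B(z_{h-1},r_{h-1})$. To do so, draw fresh batches of sizes $m=2,4,8,\dots$, and return the mean of the first batch for which
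$$(m-1)\Big[\frac{\delta_h^2}{\bar s_h^2}+\log\Big(1+\frac{\delta_h^2}{S^2}\Big)\Big]\ge8\ell_m. \tag{5}$$
Let $z_h$ be a net point with the smallest estimate.
3. Stop after level $H$, or when the next batch would exceed the budget. Output the latest $z_h$.

The next two lemmas concern one estimate at a point $x$ at level $h\le k$, run without a budget limit. We write $i=k-h$ and $\tau=\tau(x)$, treat $\bar s_h$ as fixed, and assume
$$\tau\le\min\{\bar s_h,s_k\},\qquad\bar s_h\le4\min\{s_h,\Lambda s_k\}. \tag{6}$$
If $\tau=0$, the first batch stops and is exact, so we assume $\tau>0$.

**Lemma 2.** *The estimate differs from $y(x)$ by more than $\delta_h$ with probability at most $8\cdot4^{-i}e^{-L'}$.*

*Proof.* Let $u=\delta_h/\tau$. By (6), $u\ge\delta_h/\bar s_h$ and $u^2\ge4^i/W$. Let $p_m$ be the probability that a batch of size $m$ satisfies both (5) and $|\bar Y-y(x)|>\delta_h$. The normal tail bound gives $p_m\le e^{-mu^2/2}$.

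For a second bound, let $U=S^2/(S^2+(\bar Y-y(x))^2)$. This variable has the $\mathrm{Beta}(a,1/2)$ law with $a=(m-1)/2$. For $0<t\le1$,
$$\int_0^tv^{a-1}(1-v)^{-1/2}dv=t^a\int_0^1v^{a-1}(1-tv)^{-1/2}dv,$$
which shows that $\mathbb P(U\le t)\le t^a$. This inequality is trivial for $t>1$. On the event defining $p_m$ we have $(m-1)\log(1/U)\ge8\ell_m-mu^2$. Hence $p_m\le e^{-4\ell_m+mu^2/2}$.

Take the geometric mean of the two bounds with weights $3/4$ and $1/4$. With $v_m=4^im/W$, this gives
$$p_m\le e^{-\ell_m-mu^2/4}\le4^{-i}e^{-L'}v_me^{-v_m/4}.$$
The numbers $v_m$ double from one batch to the next, and $ve^{-v/4}\le2\int_{v/2}^ve^{-t/4}dt$. Thus $\sum_mv_me^{-v_m/4}\le8$. ∎

**Lemma 3.** *The number $T$ of observations used by the estimate satisfies*
$$\log\mathbb E[e^{T/16}]\le C\big(1+L'/I_{hk}+2^{-i}W\big).$$

*Proof.* Suppose $S\le2\tau$. By (6) and concavity of the logarithm, the bracket in (5) is at least $\beta^2I_{hk}/16$. It is also at least $\frac14\log(1+4^i/W)$.

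Put $w=\max\{1,2^{-i}W\}$. For $m\ge w$,
$$w\log(1+4^i/W)\ge\log(1+2^i)\ge\log_+(W/m).$$
Let $m_*$ be the least power of two with $m_*-1\ge256L'/(\beta^2I_{hk})+64w$. If $m\ge m_*$ and $S\le2\tau$, the left side of (5) is at least $16L'$ and at least $16\log_+(W/m)$, so (5) holds.

A batch of size $m\ge m_*$ therefore fails to stop with probability at most
$$\mathbb P(\chi^2_{m-1}>4m)\le2^{m/2}e^{-m}\le e^{-m/2}.$$
Since $T$ is at most twice the last batch size and $m_*\ge64$,
$$\mathbb E[e^{T/16}]\le e^{m_*/8}+\sum_{m\ge m_*}e^{m/4}e^{-m/2}\le e^{m_*/4}.\qquad∎$$

**Proof of Theorem 1(b).** Suppose $\sigma\le s_k$. If a pilot batch is taken, chi-square concentration gives $\tau(z_0)/2\le S\le2\tau(z_0)$ with probability at least $1-2e^{-cn}$. On this event $\sigma\le2\Lambda S\le4\Lambda s_k$, so (6) holds at every point and every level $h\le k$. When $\Lambda=\infty$, (6) always holds. We condition on a successful pilot, if there is one, and analyze the run without the budget limit.

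Let $T_k$ be the number of observations used at levels $1,\dots,k$. Applying Lemma 3 conditionally to successive estimates gives
$$\log\mathbb E[e^{T_k/16}]\le CJ(H+L'\Gamma+2W)\le C(H+L\Gamma).$$
If the constant in the budget is large enough, Markov's inequality gives $\mathbb P(T_k>n/2)\le e^{-n/64}$. Outside this event, the algorithm completes level $k$ within its budget.

Suppose $\|z_{h-1}-x^*\|\le r_{h-1}$ and all estimates at level $h$ are accurate to within $\delta_h$. Some net point has error at most $\tilde Mr_h^\alpha/2$. Hence $z_h$ has error at most $\tilde Mr_h^\alpha/2+2\delta_h=\tilde Mr_h^\alpha$, and so $\|z_h-x^*\|\le r_h$.

By induction this holds whenever levels $1,\dots,h$ are accurate. Whatever happens at later levels, we then have
$$\|\hat x-x^*\|\le r_h+\sum_{j\ge h}r_j=C_1r_h,$$
and therefore $\mathcal E\le\Delta_h$. Lemma 2 now gives
$$\mathbb P(\mathcal E>\Delta_h)\le8Je^{-L'}\sum_{j\le h}4^{j-k}+3e^{-cn}\le\tfrac12\,4^{h-k}e^{-L}+3e^{-cn}.$$
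For $n\ge C(H+L)$, the last term is at most $\frac12 4^{-H}e^{-L}$. This proves (2). ∎

### 4.3 The corollaries

**Proof of Corollary 1.** For $s_h=\Delta_h/A$, we have $\Gamma=\sum_{j=0}^{H-1}1/I_j$, where
$$I_j=A^2\max\{1,4^j/\Lambda^2\}+\log(1+A^24^j).$$
We estimate this sum as follows.

- If $2^j\le\Lambda$, then $I_j\le2(A^2+j)$.
- The terms with $2^j>\Lambda$ sum to $O(A^{-2})$.
- The terms with $2^j\le A^{-2}$ also sum to $O(A^{-2})$, because $1/\log(1+v)\le1+1/v$.
- All remaining terms have $I_j\ge A^2+j\log2$.

With $K'=\min\{H-1,\lfloor\log_2\Lambda\rfloor\}$, we obtain
$$\Gamma\asymp\sum_{j=0}^{K'}\frac1{A^2+j}\asymp\frac1{A^2}+\log\Big(1+\frac{K'}{A^2}\Big). \tag{7}$$

An algorithm satisfying (3) meets this specification with $b=b_0$ and $H=\lfloor\log_2(b_0/\varepsilon)\rfloor$. Since $1+K'\asymp1+K$, Theorem 1(a) gives the lower bound.

For the upper bound, take $b=2M$, $H=\lceil\log_2(b/\varepsilon)\rceil$ and $s_h=2\Delta_h/A$. If $\sigma>s_1$, then $\mathcal E\le M\le A\sigma$. Otherwise, the largest $k$ with $\sigma\le s_k$ has $\Delta_k\le\max\{A\sigma,\varepsilon\}$. Meeting the specification therefore implies (3). By (7), $\Gamma\ge c$ when $A\le\sqrt{1+K}$, so the extra term $L$ in Theorem 1(b) is absorbed. ∎

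**Proof of Corollary 2.** Here $K=c_*n$. The lower bound in (4) gives $n\ge cL/A^2$ and $n\ge cL\log(1+c_*n/A^2)$. These imply both lower bounds on $A^*$.

For $A=\sqrt{c_*n}$, the expression (4) is at most $3c_*n$. For $A=C'\sqrt{L/n}$ with $C'\ge1$ and $L\le c_*n/\log n$, it is at most $3c_*n+n/C'^2$. Choosing $c_*$ small and $C'$ large proves (b).

For (a), use the second choice with $L=2$. Let $k$ be as in the proof of Corollary 1; the case $\sigma>s_1$ is again trivial. Since $\mathcal E\le M=\Delta_1$, (2) gives
$$\mathbb E[\mathcal E]\le\Delta_k+\sum_{h=2}^k\Delta_{h-1}4^{h-k}\le5\Delta_k\le5\max\{A\sigma,e^{-c_*n}\}.\qquad∎$$

**Proof of Corollary 3.** (a) Take $b=2M$ and $s_h=\Delta_h/\sqrt h$. Then $I_{hk}=h+\log(1+k4^{k-h})\ge k$, so $\Gamma\le1$. Theorem 1(b) allows both $H$ and $L$ to be proportional to $n$.

If $s_{k+1}<\sigma\le s_k$, then $\Delta_k\le2\sigma\sqrt{k+1}$ and $k\le\log_2(b/\sigma)$, which gives the claim. If $\sigma\le s_H$, use $\Delta_H\le e^{-cn}$. If $\sigma>s_1=M$, use $\mathcal E\le M$.

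(b) Suppose the limit superior is zero, and fix $\theta>0$. Choose $s_\theta$ so small that, for $s\le s_\theta$, the hypothesis applies and $g(s)\le\theta s\sqrt{\log(1/s)}$. Take $b=b_0$, a large $H$, $A=\theta\sqrt H$ and $s_h=\min\{s_\theta,\Delta_h/A\}$.

For large $H$ we have $\log(1/s_h)\le H$, and hence $g(s_h)\le\Delta_h$, for all $h\le H$. For all large $n$, the algorithm thus meets this specification with $L=\gamma n$. Moreover, $s_h=\Delta_h/A$ for $h\ge H/2$, so
$$\Gamma\ge\sum_{0\le j\le H/2}\frac1{2(A^2+j)}\ge\frac12\log\Big(1+\frac1{2\theta^2}\Big).$$
Theorem 1(a) gives $1\ge c\gamma\Gamma$, which is false for small $\theta$. ∎

### 4.4 Strongly convex objectives

We use backtracking, in the spirit of Feige et al. (1994), together with a local test that remains valid at every noise level.

**Proof of Theorem 2.** Assumption 1 holds with $\alpha=2$, $\tilde M=\mu/2$ and $M=d\nu$. Put $\rho_h=2^{-h}$. For $h\ge1$, let $z^{(i)}=z\pm\rho_he_i$, with the sign chosen so that $z^{(i)}\in\mathcal X$. Define $V_h(z)=\max_i|y(z^{(i)})-y(z)|$.

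Taylor's formula gives $\big|V_h(z)-\rho_h\|\nabla y(z)\|\big|\le\nu\rho_h^2/2$, and we have $\|\nabla y(z)\|\asymp\|z-x^*\|$. Hence there are constants $K_1,K_2\ge1$ such that
$$\|z-x^*\|\le\rho_h\ \Rightarrow\ V_h(z)\le K_1\rho_h^2,\qquad V_h(z)\le(K_1+4)\rho_h^2\ \Rightarrow\ \|z-x^*\|\le K_2\rho_h .$$
Let $\lambda=4MK_2^2$.

*The algorithm.* It keeps a stack, initially $(z_0)$ with $z_0=0$, and uses batches of a constant size $m$. A round of index $h$ starts from a stack $(z_0,\dots,z_{h-1})$ and has three steps.

1. Take a batch at each point of a net of $B(z_{h-1},K_2\rho_{h-1})$ of radius $(\tilde M/(2M))^{1/2}\rho_h$. Let $z$ be the point with the smallest mean.
2. Take fresh batches at $z,z^{(1)},\dots,z^{(d)}$. Accept $z$ if all of them have $S\le2\lambda\rho_h^2$ and the empirical value of $V_h(z)$ is at most $(K_1+2)\rho_h^2$.
3. If $z$ is accepted, push it as $z_h$. Otherwise remove $z_{h-1}$, unless $h=1$.

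Each round has bounded cost, so we can run $Q=\lfloor n/C\rfloor$ rounds. The output is a coordinatewise median of all points ever accepted, counted with multiplicity, or $z_0$ if there are none.

*Faulty rounds.* Call a batch at $x$ *regular* if
$$\tau(x)/2\le S\le2\tau(x)\qquad\text{and}\qquad|\bar Y-y(x)|\le\min\{1,\tilde M/4\}\,\tau(x)/(4\lambda).$$
The probability of this event tends to one as $m$ grows, uniformly in $\tau(x)$. Call a round *faulty* if one of its batches is not regular. Choose $m$ so that each round is faulty with conditional probability at most $1/100$. By Azuma's inequality, the number $F$ of faulty rounds is at most $Q/50$ with probability at least $1-e^{-cQ}$. We work on this event.

If $\sigma>\lambda/4$, then $\mathcal E\le M\le\sigma$. Otherwise, let $k\ge1$ be the largest integer with $k\le Q/100$ and $\sigma\le\lambda\rho_k^2$. Call a point in stack position $h$ *good* if it lies in $B(x^*,K_2\rho_h)$. The point $z_0$ is good. A round of index $h$ that is not faulty has two properties.

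- An accepted point is good. Indeed, acceptance forces $\tau\le4\lambda\rho_h^2$ at the test points. Their means are then accurate to within $\rho_h^2$, so $V_h(z)\le(K_1+4)\rho_h^2$.
- If $h\le k$ and $z_{h-1}$ is good, the round accepts. Indeed, the net argument of Section 4.2 gives $\|z-x^*\|\le\rho_h$, and both tests are then passed.

*Counting.* At most $F$ accepted points are not good. A rejection of index at most $k$ either is faulty or removes such a point, so there are at most $2F$ of these rejections. A point accepted with index below $k$ is either removed by one of them or remains on the final stack. Thus at most $k+2F$ points are accepted with index below $k$.

Every rejection either removes an accepted point or is a faulty round of index one. Hence at least $(Q-F)/2\ge0.49Q$ points are accepted. All but $k+3F\le0.07Q$ of them lie in the box $B(x^*,K_2\rho_k)$, so their coordinatewise median lies there too.

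We conclude that $\mathcal E\le MK_2^2\rho_k^2=\lambda\rho_{k+1}^2$. By the choice of $k$, this is at most $\max\{\sigma,e^{-cn}\}$ for large $n$. ∎
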